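# Robust Coreset Selection Without Smooth Value Functions: The Optimal Iteration Exponent Is 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao et al. cast distributed robust coreset selection as a constrained trilevel problem. They showed that an $\epsilon$-stationary point of its value-function penalty can be found in $\mathcal O(\epsilon^{-3/2})$ iterations, provided the penalty has a Lipschitz gradient. This hypothesis already fails for robust logistic regression. We replace it by a strictly weaker curvature condition, which holds automatically for logistic, softmax and squared losses of linear models, whatever the adversary does. Under this condition, $\tilde{\mathcal O}(\epsilon^{-5/4})$ iterations reduce the squared projected gradient to $\epsilon$, with the gradient evaluated at exact lower-level solutions. The bound does not depend on the model dimension or the number of workers. We prove a lower bound that matches it up to one logarithm for all randomized value-function methods. Both bounds extend to a family of conditions whose other endpoint is the smooth case. Finally, we show that the squared Frank–Wolfe gap can be reduced to $\epsilon$ in $\mathcal O(\epsilon^{-1})$ iterations, so the two usual stationarity measures have different complexities for this problem.

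## I. Introduction

A coreset is a small weighted sample that stands in for a large training set. When the data are spread over a network and the model must resist attacks, choosing it involves three nested decisions: the sample weights, the model, and the perturbations. The F²CTO method [1] handles the nesting by penalizing value functions. Its analysis assumes that these functions are evaluated exactly and that the resulting penalty is smooth. It then bounds the number of iterations by $\mathcal O(\epsilon^{-3/2})$. Throughout, $\epsilon$ bounds a *squared* stationarity measure.

Smoothness is a severe requirement here. Maximizing over perturbations creates kinks in the model variable. Moreover, the optimal training loss can have unbounded curvature as weights approach zero, and driving weights to zero is the purpose of coreset selection. This raises a first question: *can the rate be improved while smoothness is dropped?*

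It can. The curvature of the optimal training loss in a weight $\alpha_{ik}$ is at most of order $1/\alpha_{ik}$ for exp-concave losses, and exp-concavity survives maximization over perturbations. Only small weights are therefore troublesome. This leads to a second question: *exactly how much do the small weights cost?* Our contributions are as follows.

**1.** We prove an iteration bound of $\tilde{\mathcal O}\big(\epsilon^{-1}(\sigma+\sqrt\epsilon)^{-1/2}\big)$ under a curvature condition with a parameter $\sigma\in[0,1]$ (Theorem 1). The hypothesis of [1] implies the case $\sigma=1$. Exp-concave losses give $\sigma=0$, and hence $\tilde{\mathcal O}(\epsilon^{-5/4})$, with no smoothness, strong convexity or uniqueness at any level.

**2.** We prove that this dependence on $\epsilon$ and $\sigma$ is optimal up to one logarithm (Theorem 2).

**3.** We obtain $\mathcal O(\epsilon^{-1})$ for the Frank–Wolfe gap even when $\sigma=0$ (Theorem 3).

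## II. Related Work

### A. Coreset Selection

Bilevel coreset selection was developed in [2], [3], and the smoothed top-$K$ regularizer comes from [3]. The distributed robust formulation and its penalty are due to [1]. Our curvature condition is motivated by learning theory. The link between mixability and the curvature of the Bayes risk is due to van Erven, Reid and Williamson [4]. The proof of Lemma 1(b) applies the central condition of [5] to robust losses.

### B. Trilevel and Nonconvex Optimization

For a smooth penalty, synchronized projected gradient descent already achieves $\mathcal O(\epsilon^{-1})$ [6], and we do not claim that case as new. The same rate is known for a smooth cutting-plane relaxation of multilevel problems [7].

Without smoothness, the dimension-free rate for Lipschitz weakly convex functions is $\epsilon^{-2}$ [8], [9]. If the losses are smooth and convex–concave, the penalty can be treated as a nonconvex–concave minimax problem [10]. The optimal gradient complexities for that class are $\epsilon^{-3/2}$ for stationarity of the primal function and $\epsilon^{-5/4}$ for game stationarity, which allows inexact inner solutions [11], [12]. Those results concern a different oracle and different hypotheses. Our gap uses exact inner solutions, and our losses need be neither smooth nor concave in the perturbation.

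**Table I.** Rates whose constants do not involve the total dimension.

| Method | Requirement | Measure | Rate |
|---|---|---|---|
| F²CTO [1] | smooth penalty | projected gradient | $\mathcal O(\epsilon^{-3/2})$ |
| Projected gradient [6] | smooth penalty | projected gradient | $\mathcal O(\epsilon^{-1})$ |
| Subgradient [8] | weakly convex penalty | Moreau envelope | $\mathcal O(\epsilon^{-2})$ |
| **Theorems 1 and 2** | Assumption 1, $\sigma=0$ | projected gradient | $\tilde\Theta(\epsilon^{-5/4})$ |
| **Theorem 3** | Assumption 1, $\sigma=0$ | Frank–Wolfe gap | $\mathcal O(\epsilon^{-1})$ |

Our first algorithm follows the accelerated proximal-point approach of [13], [14], with an inner scheme of the type in [15]. The second is a first-order interior method in the spirit of [16]. The lower bound uses hidden chains [17] and odd–even splitting [18]. Inserting ill-conditioned convex chains into a nonconvex chain is also a known device [11], [12], [19]. The additional difficulty here is that large curvature is available only at weights of order $\sqrt\epsilon$. All the convex chains must share this thin region, and leaving it must not help the algorithm.

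## III. Distributed Robust Coreset Selection

### A. Problem Setup and Motivating Examples

There are $N$ workers and a master. Worker $i$ has $M_i\le M$ samples and a weight vector $\alpha_i$ in the probability simplex. Let $\mathcal A$ be the product of these simplices. For vectors indexed by samples, put

$$\langle a,b\rangle=\frac1N\sum_{i,k}a_{ik}b_{ik},\qquad \|a\|^2=\langle a,a\rangle .$$

Gradients refer to this inner product. Products, quotients and scalar functions of such vectors are taken entrywise.

The model $w$ lies in the ball $W\subset\mathbb R^d$ of radius $c_2$. The loss of sample $(i,k)$ under perturbation $p$ is a continuous function $\ell_{ik}(w,p)$. The robust evaluation and training losses are

$$r_{ik}(w)=\max_{\|q\|_\infty\le c_1}\ell_{ik}(w,q),\qquad s_{ik}(w)=\max_{\|p\|_\infty\le c_3}\ell_{ik}(w,p).$$

Let $V(\alpha)=\min_{v\in W}\langle\alpha,s(v)\rangle$, and let $v_\alpha$ denote a minimizer.

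Two examples with $d=N=1$ show how smoothness fails.

*1) Logistic loss.* A positive sample $x$ has $s(w)=\ln(1+e^{-xw+c_3|w|})$, which is not differentiable at $0$.

*2) Squared loss.* Take $s(w)=((w-1)^2,(w+1)^2,0)$ and $c_2\ge1$. Then $V(\alpha)=4\alpha_1\alpha_2/(\alpha_1+\alpha_2)$. Its gradient has no continuous extension to $(0,0,1)$.

### B. The Trilevel Problem and Its Penalty

The problem of [1] is

$$\min_{\alpha\in\mathcal A,\,w}\ \langle\mathbf 1,r(w)\rangle-\lambda R(\alpha)\quad\text{s.t.}\quad w\in\arg\min_{v\in W}\langle\alpha,s(v)\rangle .$$

Here $R=\frac1N\sum_iR_i$, and $R_i(\alpha_i)$ is the expected sum of the $K_i\le K$ largest entries of $\alpha_i+\zeta_i$, where $\zeta_i\sim\mathcal N(0,\delta^2I)$. The top-$K_i$ sum is convex and $\sqrt K$-Lipschitz. Hence $R$ is convex, and Gaussian integration by parts shows that $\nabla R$ is $(\sqrt K/\delta)$-Lipschitz.

Write $u=(q,w,p)$ for the remaining variables, constrained as above. The penalty in [1, Eq. (10)] is

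$$\mathcal L(\alpha,u)=f(u)+\langle\alpha,e(u)\rangle-\rho_2V(\alpha)-\lambda R(\alpha),\tag{1}$$

where

$$f(u)=\langle\mathbf 1,\ \ell(w,q)+\rho_1(r(w)-\ell(w,q))\rangle,\qquad e(u)=\rho_2\ell(w,p)+\rho_3(s(w)-\ell(w,p)).$$

Put $\Phi(\alpha)=\min_u\mathcal L(\alpha,u)$, and let $u_\alpha$ be a minimizer. The minimization over $q$ and $p$ separates across samples, so computing $u_\alpha$ is another weighted training problem. For instance, if $\rho_1\ge1$ and $\rho_3\ge\rho_2$, worst-case perturbations are optimal and $w$ minimizes $\langle\mathbf1,r(w)\rangle+\rho_2\langle\alpha,s(w)\rangle$.

As in the analysis of [1], value functions are evaluated exactly. One **iteration**, or **call** at $\alpha$, solves at most these two training problems. It returns $V(\alpha)$, $\Phi(\alpha)$, $s(v_\alpha)$ and $e(u_\alpha)$, the last only up to an additive constant for each worker. A **value-function method** is a possibly randomized algorithm that chooses its weights using only the answers to such calls.

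### C. Algorithms

Both algorithms start from any $\alpha^0\in\mathcal A$ with $\alpha^0_{ik}\ge1/(2M_i)$. Put $\Delta=\Phi(\alpha^0)-\min\mathcal L$.

*1) Acceleration above a floor.* Fix $L>0$ with $L\ge\lambda\sqrt K/\delta$, and let $0<\epsilon\le4L^2$. With $\kappa$ and $\sigma$ from Assumption 1 below, set

$$\theta=\frac{\sqrt\epsilon}{4LM},\quad Q=\max\Big\{1,\frac{\kappa}{L(\sigma+\theta)}\Big\},\quad \gamma=\frac1{1+\sqrt Q},\quad J=\Big\lceil\frac{\ln(2+2Q)}{\gamma}\Big\rceil .$$

Let $\mathcal P_\theta$ be the projection onto $\mathcal A_\theta=\{\alpha\in\mathcal A:\alpha\ge\theta\}$.

> **Algorithm 1.** For $t=0,1,\dots$:
>
> 1. Set $u^t=u_{\alpha^t}$, $\ \bar e=e(u^t)-\lambda\nabla R(\alpha^t)$ and $\beta^0=z^0=\alpha^t$.
> 2. For $j=0,\dots,J-1$, call at $\tilde\beta=(1-\gamma)\beta^j+\gamma z^j$ and set
> $$z^{j+1}=\mathcal P_\theta\Big(\frac{\alpha^t+Q\gamma z^j-(\bar e-\rho_2s(v_{\tilde\beta}))/L}{1+Q\gamma}\Big),\qquad \beta^{j+1}=(1-\gamma)\beta^j+\gamma z^{j+1}.$$
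> 3. Set $\alpha^{t+1}=\beta^J$. If $\Phi(\alpha^t)-\Phi(\alpha^{t+1})\le\epsilon/(68L)$, return $(\alpha^{t+1},u^t)$.

*2) Barrier steps.* Define

$$g(\alpha,u)=e(u)-\rho_2s(v_\alpha)-\lambda\nabla R(\alpha).$$

Let $\Gamma$ bound $|g_{ik}-g_{ik'}|$ over all arguments and indices. It is finite by compactness. Put $\bar\kappa=\max\{\kappa,2\Gamma\}$ and $\tau=\sqrt\epsilon/(4M)$.

> **Algorithm 2.** For $t=0,1,\dots$, call at $\alpha^t$, put $g^t=g(\alpha^t,u_{\alpha^t})$, and set
> $$\alpha^{t+1}=\arg\min_{\beta\in\mathcal A}\ \langle g^t,\beta\rangle-\tau\langle\mathbf1,\ln\beta\rangle+\frac{\bar\kappa}2\Big\langle\mathbf1,\frac{(\beta-\alpha^t)^2}{\alpha^t}\Big\rangle .$$

All weight updates separate across workers. No weights or per-sample losses are transmitted.

## IV. Theoretical Analyses

**Definition 1 (Stationarity gaps).** For $\alpha\in\mathcal A$ with positive entries and $g=g(\alpha,u)$, let

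$$\mathcal G(\alpha,u)=L^2\|\alpha-\mathcal P_0(\alpha-g/L)\|^2+2L\big(\mathcal L(\alpha,u)-\Phi(\alpha)\big),$$

$$\mathcal F(\alpha,u)=\max_{\beta\in\mathcal A}\langle g,\alpha-\beta\rangle .$$

**Definition 2 ($\epsilon$-stationary point).** The point $(\alpha,u)$ is $\epsilon$-stationary if $\mathcal G(\alpha,u)\le\epsilon$.

If $\mathcal L$ is $L$-smooth, the descent lemma shows that the second term of $\mathcal G$ bounds the squared projected gradient mapping in $u$. Then $\mathcal G$ dominates the squared mapping in all variables. The gap of [1] is a Gauss–Seidel version of that mapping, with the smaller weight $1/N^2$ on the local blocks. The step size is immaterial in the smooth case, since after one more projected step the mapping has norm at most $2\sqrt{\mathcal G}$ for every step size.

**Assumption 1 (Weighted curvature).** There are $\kappa>0$ and $\sigma\in[0,1]$ such that, for all positive $\alpha\in\mathcal A$, all minimizers $v_\alpha$ and all $\beta\in\mathcal A$,

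$$\rho_2\big(\langle\beta,s(v_\alpha)\rangle-V(\beta)\big)\le\frac\kappa2\Big\langle\mathbf1,\frac{(\beta-\alpha)^2}{\alpha+\sigma}\Big\rangle .\tag{2}$$

The left side is the Bregman divergence of the convex function $-\rho_2V$. Thus (2) makes $V$ differentiable at positive weights, and $g$ is the exact gradient of $\mathcal L(\cdot,u)$ there. It is determined up to per-worker constants, which affect neither gap.

**Lemma 1 (Scope of the assumption).**

(a) If $\mathcal L(\cdot,u)$ is $L_0$-smooth, as assumed in [1], then (2) holds with $\sigma=1$ and $\kappa=2(L_0+\lambda\sqrt K/\delta)$.

(b) If $w\mapsto e^{-\eta\ell_{ik}(w,p)}$ is concave on $W$ for every sample and every admissible $p$, where $\eta>0$, then (2) holds with $\sigma=0$ and $\kappa=2\rho_2/\eta$.

For predictions affine in $w$ and losses bounded by $\bar\ell$, part (b) applies with $\eta=e^{-\bar\ell}$ to logistic and softmax losses, and with $\eta=1/(2\bar\ell)$ to the squared loss. It covers both examples of Sec. III-A. Assumption 1 is therefore strictly weaker than the hypothesis of [1].

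**Lemma 2 (One-step descent).** Under Assumption 1, Algorithm 1 satisfies

$$\mathcal G(\alpha^{t+1},u^t)\le34L\big(\Phi(\alpha^t)-\Phi(\alpha^{t+1})\big)+\epsilon/2 .$$

**Theorem 1 (Iteration complexity).** Under Assumption 1, Algorithm 1 returns an $\epsilon$-stationary point after at most

$$1+\Big(1+\frac{68L\Delta}{\epsilon}\Big)\Big\lceil(1+\sqrt Q)\ln(2+2Q)\Big\rceil,\qquad Q=\max\Big\{1,\frac{\kappa}{L\sigma+\sqrt\epsilon/(4M)}\Big\},$$

iterations. For $\sigma=0$ and small $\epsilon$, this is $\tilde{\mathcal O}(L\Delta\sqrt{\kappa M}\,\epsilon^{-5/4})$. Under the hypothesis of [1], with $L=L_0+\lambda\sqrt K/\delta$, it is $\mathcal O(1+L\Delta/\epsilon)$.

**Theorem 2 (Lower bound).** There are absolute constants $\kappa,c,\epsilon_0>0$ with the following property. For every $\sigma\in[0,1]$ and $0<\epsilon\le\epsilon_0$, there is a distribution over instances of (1) that have $M_i=2$, $\lambda=0$, convex training losses and $\Delta\le1$ at uniform weights, and that satisfy Assumption 1. With $L=1/2$, every value-function method making fewer than

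$$\frac{c}{\epsilon\sqrt{\sigma+\sqrt\epsilon}}$$

calls outputs an $\epsilon$-stationary point with probability at most $1/10$.

**Theorem 3 (Frank–Wolfe gap).** Under Assumption 1, Algorithm 2 satisfies $\mathcal F(\alpha^t,u_{\alpha^t})^2\le\epsilon$ for some

$$t\le16M\bar\kappa(\Delta+\sqrt\epsilon)/\epsilon .$$

**Communication complexity.** Outside the training calls, each worker sends $\mathcal O(1)$ scalars per iteration. Under the accounting of [1, Theorem 2], which charges $\mathcal O(d)$ per refinement of the value functions, Theorems 1 and 3 give $\tilde{\mathcal O}(d\epsilon^{-5/4})$ and $\mathcal O(d\epsilon^{-1})$. As in [1], the internal cost of exact training is not included.

## V. Conclusion

Smooth value functions are not needed to improve on the $\epsilon^{-3/2}$ rate. Under weighted curvature, the optimal exponent is $5/4$ for the projected gradient and at most $1$ for the Frank–Wolfe gap.

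The results have limits. For general neural networks, Assumption 1 remains a hypothesis. The lower bound concerns the whole class defined by that assumption, uses exponentially many workers, and does not cover methods that inspect the losses outside value-function calls. The logarithmic gap and the optimal dependence on $M$ remain open.

## VI. Appendix: Proofs

### A. Proof of Lemma 1

(a) By (1), $-\rho_2V$ differs from $\mathcal L(\cdot,u)+\lambda R$ by an affine function. It is therefore $(L_0+\lambda\sqrt K/\delta)$-smooth. Now use $\alpha+1\le2$.

(b) The function $e^{-\eta s_{ik}}=\min_pe^{-\eta\ell_{ik}(\cdot,p)}$ is concave. Fix $v\in W$, and put $x=\exp(\eta(s(v_\alpha)-s(v)))$ and $v_t=(1-t)v_\alpha+tv$. Concavity and the optimality of $v_\alpha$ give

$$\langle\alpha,\ln(1-t+tx)\rangle\le\eta\langle\alpha,s(v_\alpha)-s(v_t)\rangle\le0 .$$

Differentiating at $t=0$ yields $\langle\alpha,x\rangle\le1$. The inequality $\ln t\le t-1$ gives $\beta\ln x\le\beta\ln(\beta/\alpha)-\beta+\alpha x$ entrywise. Hence

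$$\eta\langle\beta,s(v_\alpha)-s(v)\rangle\le\langle\beta,\ln(\beta/\alpha)\rangle\le\langle\mathbf1,(\beta-\alpha)^2/\alpha\rangle .$$

Take $v=v_\beta$. ∎

### B. Proofs of Lemma 2 and Theorem 1

Fix $t$, and write $a=\alpha^t$ and $\hat a=\alpha^{t+1}$. On $\mathcal A_\theta$ define $m=m_0+\frac L2\|\cdot-a\|^2$, where

$$m_0(\beta)=f(u^t)+\langle\beta,e(u^t)\rangle-\rho_2V(\beta)-\lambda R(a)-\lambda\langle\nabla R(a),\beta-a\rangle .$$

The function $m_0$ is convex. By (2), its Bregman divergence between $\beta,\beta'\in\mathcal A_\theta$ is at most $\frac{QL}2\|\beta-\beta'\|^2$. Let $\beta^*$ minimize $m$, with value $m^*$.

*Inner loop.* Let $l$ be the linearization of $m_0$ at $\tilde\beta$, plus $\frac L2\|\cdot-a\|^2$. Then $l\le m$, and $z^{j+1}$ minimizes the $L(1+Q\gamma)$-strongly convex function $l+\frac{LQ\gamma}2\|\cdot-z^j\|^2$ over $\mathcal A_\theta$. Since $\beta^{j+1}-\tilde\beta=\gamma(z^{j+1}-z^j)$,

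$$
\begin{aligned}
m(\beta^{j+1})&\le(1-\gamma)m(\beta^j)+\gamma\Big[l(z^{j+1})+\tfrac{LQ\gamma}2\|z^{j+1}-z^j\|^2\Big]\\
&\le(1-\gamma)m(\beta^j)+\gamma\Big[m^*+\tfrac{LQ\gamma}2\|\beta^*-z^j\|^2-\tfrac{L(1+Q\gamma)}2\|\beta^*-z^{j+1}\|^2\Big].
\end{aligned}
$$

We have $\gamma(1+Q\gamma)=\gamma+(1-\gamma)^2\le1$. It follows that

$$m(\beta^j)-m^*+\tfrac{L\gamma(1+Q\gamma)}2\|\beta^*-z^j\|^2$$

contracts by the factor $1-\gamma$ at each step. By strong convexity, its initial value is at most $2(m(a)-m^*)$. The choice of $J$ gives $\varrho:=m(\hat a)-m^*\le(m(a)-m^*)/(1+Q)$, that is, $Q\varrho\le m(a)-m(\hat a)$.

*Decrease.* We have $m(a)=\Phi(a)$, and $m_0\ge\mathcal L(\cdot,u^t)$ because $R$ is convex. Hence $D_t=\Phi(a)-\Phi(\hat a)$ satisfies

$$D_t\ge Q\varrho+\tfrac L2\|\hat a-a\|^2+\big(\mathcal L(\hat a,u^t)-\Phi(\hat a)\big).\tag{3}$$

All three terms are nonnegative.

*Stationarity.* Let $\hat a+b\in\mathcal A_\theta$. Apply the divergence bound to $m(\hat a+b/Q)\ge m(\hat a)-\varrho$ and multiply by $Q$. This gives

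$$-\langle\nabla m_0(\hat a),b\rangle\le Q\varrho+L\|b\|^2+L\|\hat a-a\|\,\|b\| .$$

The vector $g=g(\hat a,u^t)$ differs from $\nabla m_0(\hat a)$ by $\lambda(\nabla R(a)-\nabla R(\hat a))$, which has norm at most $L\|\hat a-a\|$. With (3), we obtain

$$-\langle g,b\rangle\le Q\varrho+2L\|b\|^2+L\|\hat a-a\|^2\le2L\|b\|^2+2D_t .$$

Let $b^+=\mathcal P_\theta(\hat a-g/L)-\hat a$. The projection inequality gives $-\langle g,b^+\rangle\ge L\|b^+\|^2$. Taking $b=b^+/4$ yields $L\|b^+\|^2\le16D_t$.

It remains to remove the floor. For one worker, $\mathcal P_0(x)=\max\{x-\nu_0,0\}$ and $\mathcal P_\theta(x)=\max\{x-\nu_1,\theta\}$ for scalars $\nu_1\ge\nu_0$. An entry of the second vector can exceed that of the first only if it equals $\theta$. The vectors have equal sums, so their $\ell_1$ distance is at most $2M\theta$. Using (3) once more,

$$\mathcal G(\hat a,u^t)\le2L^2\|b^+\|^2+8L^2M^2\theta^2+2LD_t\le34LD_t+\epsilon/2 .$$

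This proves Lemma 2.

At termination, the right side is at most $\epsilon$. Every earlier outer step decreases $\Phi$ by more than $\epsilon/(68L)$, so there are at most $1+68L\Delta/\epsilon$ outer steps. Each uses $J$ calls, the first of which is at $\alpha^t$. The last stopping test uses one more. This proves Theorem 1. ∎

### C. Proof of Theorem 2

Below, $C,C_0,C_1,\dots$ are absolute constants, and $\nu$ is a sufficiently small scale. Step 5 sets $\nu$ to a constant multiple of $\sqrt\epsilon$.

**Step 1: Construction.** Put

$$T=\lfloor(100\nu)^{-2}\rfloor,\qquad \sigma'=c_*^2\sigma/2,\qquad n=\lfloor c_*(\nu+\sigma')^{-1/2}\rfloor,$$

where the absolute constant $c_*\in(0,1]$ is fixed in Step 3. For small $\nu$ we have $n\ge1$ and $n^2\nu\le1$. Order $D=T(n+3)$ coordinates as

$$b_1,m_{1,1},\dots,m_{1,n},a_1,x_1,\ \dots,\ b_T,m_{T,1},\dots,m_{T,n},a_T,x_T .$$

Call $(b_j,m_{j,\cdot},a_j)$ the $j$-th *wire*, and let $\xi$ collect all wire coordinates. For each wire, the matrix $B$ has $n+1$ rows, called *edges*:

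$$m_{j,1}-b_j/\sqrt n,\qquad m_{j,r+1}-m_{j,r}\ \ (1\le r<n),\qquad a_j/\sqrt n-m_{j,n}.$$

Number them $0,\dots,n$. Edges of equal parity have disjoint endpoints. Summing the entries of $B^\top\mu$ along wire $j$ shows that $|\mu_{j,r}|\le\sqrt{2n}\,\|(B^\top\mu)_{\text{wire }j}\|$. Hence

$$\|\mu\|\le2n\|B^\top\mu\|.\tag{4}$$

Norms of these coordinate vectors are Euclidean.

Choose a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Choose a smooth odd $\pi$ with $0\le\pi'\le1$, $\pi'=1$ on $[-1,1]$, and $\pi'=0$ outside $(-2,2)$. Put $x_0=1$, $\chi_j=\chi(x_j)$ and $\omega_j=\chi_{j-1}(1-\chi_j)$. Define

$$P_j=12(2-\pi(b_j))+4-\chi(a_j)(\pi(x_j)+2)\in[0,52],$$

$$\psi(x,\xi)=\sum_{j=1}^T\Big[\omega_jP_j-52\chi_{j-1}-\chi_j(\pi(x_{j-1})+2)+(-x_j-\tfrac12)_+^2\Big].$$

Each coordinate occurs in at most two summands, so $\psi$ is $C_0$-smooth for some $C_0\ge1$. Also $\psi(0)\le0$ and $\psi\ge-56T$.

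Take two groups of $2^D$ workers, so that $N=2^{D+1}$. Write $\alpha_i=(y_i,1-y_i)$ and $y=(X,Y)$, where $X,Y\in[0,1]^{2^D}$. Inner products of vectors indexed by workers are averages over their entries.

Let $U$ be the $2^D\times D$ matrix whose rows list all sign vectors in uniformly random order. Its columns $U_l$ are orthonormal and have mean zero. Any combination $o$ of them is a Rademacher sum, so

$$\|o^2\|\le\sqrt3\|o\|^2,\qquad \langle\mathbf1,|o|\rangle\ge\|o\|/\sqrt3.\tag{5}$$

Define coordinate $l$ of $(x,\xi)$ to be $\langle X,U_l\rangle/\nu$ if it belongs to $x$, and $\langle Y,U_l\rangle/\nu$ otherwise. When $U$ is applied to a vector indexed by only some coordinates, the other entries are taken to be zero.

For each parity $\iota\in\{0,1\}$, set

$$h_\iota(Y)=\max_\mu\ \langle Y,\phi-\tfrac12\phi^2\rangle-\tfrac{\sigma'}2\|\phi\|^2-\nu^2\|\mu\|_1,\qquad \phi=UB^\top\mu.\tag{6}$$

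The maximum is over $\mu$ supported on edges of parity $\iota$ with $\|\mu\|_1\le1/40$. Thus $|\phi|\le1/20$ entrywise. With $C_2$ fixed in Step 3, put

$$\Psi(y)=\tfrac12\Big[\nu^2\psi(x,\xi)+\tfrac12\|Y-C_2\nu\mathbf1\|^2+h_0(Y)+h_1(Y)\Big],\qquad H=\Psi+\tfrac{C_0}2\|y\|^2 .$$

The factor $\frac12$ makes $\nabla\Psi$ equal to the pair of within-group gradients of the bracket. The function $H$ is convex.

**Step 2: Realization as a coreset instance.** Let $H^*(w)=\max_{y\in[0,1]^N}\{\langle w,y\rangle-H(y)\}$ for $w\in\mathbb R^N$. Define

$$s_{i1}(w)=H^*(w)-w_i,\qquad s_{i2}(w)=H^*(w),\qquad r_{ik}(w)=\tfrac12\Big(\tfrac{\|w\|^2}{2C_0}-H^*(w)\Big)+\text{const}.$$

Take $W$ large enough to contain $C_0y$ and all subgradients of $H$ given by maximizers in (6), for every $y\in[0,1]^N$. Take the constant large enough that $r\ge s$ on $W$. Both choices can be made independently of $U$. For $c_1>c_3$, these are the robust losses of

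$$\ell_{ik}(w,p)=s_{ik}(w)+\frac{(\|p\|_\infty-c_3)_+}{c_1-c_3}\,\big(r_{ik}(w)-s_{ik}(w)\big).$$

With $\rho_1=\rho_2=\rho_3=1$ and $\lambda=0$, we get $V=-H$ and

$$\mathcal L=\Psi(y)+\tfrac1{2C_0}\|w-C_0y\|^2+\text{const}.\tag{7}$$

At uniform weights $x=\xi=0$ and $h_\iota=0$. Since $h_\iota\ge0$ everywhere, $\Delta\le\frac12(\frac18+56\nu^2T)\le1$.

To check (2), let $\phi$ come from a maximizer of (6) at $Y>0$. By concavity, a competitor $\phi'$ loses at least $\frac12\langle Y+\sigma',(\phi'-\phi)^2\rangle$ at $Y$. Its coefficient vector $\phi'-\frac12\phi'^2$ differs from $\phi-\frac12\phi^2$ by at most $2|\phi'-\phi|$ entrywise. Maximizing entry by entry, the Bregman divergence of $h_\iota$ from $Y$ to $Y'$ is at most

$$2\big\langle\mathbf1,(Y'-Y)^2/(Y+\sigma')\big\rangle .$$

The rest of $H$ is $C$-smooth. So (2) holds with an absolute $\kappa$.

**Step 3: There is no stationary point before the end of the chain.** Let $y\in(0,1)^N$ and $(X^+,Y^+)=\operatorname{clip}_{[0,1]}(y-\nabla\Psi(y))$. We show that the following conditions cannot all hold:

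$$x_T\le\tfrac14,\qquad \|X-X^+\|\le\nu/100,\qquad \|Y-Y^+\|\le\nu/100.\tag{8}$$

Suppose that they do.

*(i) The gradient in $x$ is small.* Since $0\le P_j\le52$, every partial derivative of $\psi$ is nonpositive. More precisely, with $\chi_{T+1}=0$,

$$-\partial_{x_j}\psi\ge\pi'(x_j)\big(\omega_j\chi(a_j)+\chi_{j+1}\big)+2(-x_j-\tfrac12)_+ .$$

Consequently,

$$x_j\le1\ \Longrightarrow\ |\partial_{x_j}\psi|\ge\max\{\omega_j\chi(a_j),\chi_{j+1}\}.\tag{9}$$

Also $\partial_{x_j}\psi=0$ when $x_j\ge2$. Hence $x^\top\nabla_x\psi\ge-2\sqrt T\|\nabla_x\psi\|$.

The gradient in $X$ is $g_X=\nu U\nabla_x\psi$. By (5),

$$\max_{X'\in[0,1]^{2^D}}\langle g_X,X-X'\rangle=\langle g_X,X\rangle+\tfrac12\langle\mathbf1,|g_X|\rangle\ge\Big(\tfrac1{2\sqrt3}-2\nu\sqrt T\Big)\|g_X\|\ge\tfrac14\|g_X\| .$$

The projection inequality bounds the same maximum by $\|X-X^+\|(1+\|g_X\|)$. Thus $\|g_X\|\le8\|X-X^+\|$, which gives

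$$\|\nabla_x\psi\|\le0.08.\tag{10}$$

*(ii) Few wires are active.* We have

$$\omega_j^2\le\chi_{j-1}^2(1-\chi_j^2)=\chi_{j-1}^2-\chi_j^2+\chi_j^2(1-\chi_{j-1}^2).$$

The last term vanishes for $j=1$. For $j\ge2$ it is at most $(\partial_{x_{j-1}}\psi)^2$, by (9). Summing gives $\|\omega\|^2\le2$. The derivatives of $\psi$ in $a_j$ and $b_j$ have size at most $C\omega_j$, so $\|\nabla_\xi\psi\|\le C$.

*(iii) The total force on the wires is bounded.* Let $\mu_\iota$ and $\phi_\iota$ come from maximizers in (6). Put

$$F=\nabla_\xi\psi+B^\top(\mu_0+\mu_1)/\nu,\qquad o=\nu UF,\qquad Z=C_2\nu+\tfrac12(\phi_0^2+\phi_1^2).$$

Then $Y^+=\operatorname{clip}(Z-o)$. For small $\nu$ we have $C_2\nu\le Z\le1/2$ and $\|o\|\le C\nu+1/10\le1/5$.

Pair each worker with the worker whose row of $U$ has the opposite signs. Under this pairing, $Z$ is even, while $o$ and all columns of $U$ are odd. The odd part of $Y^+$ is bounded entrywise by $|o|$, so $\|\xi\|\le\|F\|+0.01$. The pairing and (5) also give

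$$-\langle Y^+,o\rangle\ge\tfrac12\big\langle|o|,\min\{|o|,\tfrac12\}\big\rangle\ge\tfrac12\big(\|o\|^2-4\|o^2\|^2\big)\ge\tfrac14\|o\|^2 .$$

On the other hand,

$$\langle Y,o\rangle=\nu^2\xi^\top\nabla_\xi\psi+\langle Y,\phi_0+\phi_1\rangle\ge-C\nu^2\|\xi\|+h_0+h_1 .$$

Adding these inequalities and using (8), we get $\frac14\|F\|^2+(h_0+h_1)/\nu^2\le C(\|F\|+1)$. Therefore

$$\|F\|\le C_1,\qquad h_0+h_1\le C_1\nu^2,\tag{11}$$

where $C_1$ depends on neither $C_2$ nor $c_*$.

Clipping changes $Z-o$ entrywise by at most $(|o|-C_2\nu)_+\le o^2/(4C_2\nu)$. Set $C_2=50C_1^2$. By (5) and (11), this change has norm at most $\nu/100$. Since $Z$ is orthogonal to every column,

$$\|\xi+F\|\le0.02.\tag{12}$$

Next, (4) and (11) give $\|\mu_\iota\|\le Cn\nu$. By (5), $\|\phi_\iota^2\|\le Cn^2\nu^2\le C\nu$. Hence $\|Y\|\le C\nu$.

*(iv) Every wire is nearly rigid.* Let $\delta_j$ be the norm of the restriction of $B\xi$ to wire $j$, and let $t=(\nu+\sigma')^{-1/2}$. If $\delta_j>0$, rescale this restriction to norm $\nu t$ and split it by parity. Each part has $\ell_1$ norm at most $\sqrt{\nu(n+1)}\le1/40$, so it is feasible in (6). Using (5) and $\|Y\|\le C\nu$,

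$$C_1\nu^2\ge h_0+h_1\ge\nu^2t\delta_j-C(\nu+\sigma')\nu^2t^2-\nu^2 .$$

Thus $\delta_j\le C_3\sqrt{\nu+\sigma'}$, with $C_3$ independent of $c_*$. By Cauchy–Schwarz, $a_j$ and every $\sqrt n\,m_{j,r}$ differ from $b_j$ by at most $\sqrt{n(n+1)}\,\delta_j\le2C_3c_*$. Fix $c_*$ so that this is at most $0.01$.

*(v) The contradiction.* Let $j$ be the first index with $\chi_j<1/2$. It exists because $x_T\le1/4$, and it satisfies $\omega_j\ge1/4$.

Let $\mathsf e$ equal $1$ at $a_j$ and $b_j$, $n^{-1/2}$ at each $m_{j,r}$, and $0$ elsewhere. Then $B\mathsf e=0$ and $\|\mathsf e\|=\sqrt3$. Hence

$$\mathsf e^\top F=\partial_{a_j}\psi+\partial_{b_j}\psi\le-12\omega_j\pi'(b_j)\le-3\pi'(b_j).$$

By (iv) and (12),

$$3b_j+0.02\ge\mathsf e^\top\xi\ge3\pi'(b_j)-0.04 .$$

Since $\pi'\ge0$, and $\pi'=1$ on $[-1,1]$, this forces $b_j\ge0.98$. So $a_j\ge0.97$ and $\chi(a_j)=1$. Now (9) gives $|\partial_{x_j}\psi|\ge1/4$, contradicting (10).

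**Step 4: One call reveals at most one column.** Let the oracle use the least-norm maximizers in (6), and take $v_\alpha$ to be the resulting subgradient of $H$. Then $H^*(v_\alpha)=\langle v_\alpha,y\rangle-H(y)$. By (7), $e_{i1}(u_\alpha)-e_{i2}(u_\alpha)=-C_0y_i$. So the answer to a call is determined by $y$, $H(y)$ and this subgradient.

Fix the algorithm's random seed and define a surrogate run. To answer query $l+1$, where $l\ge0$:

- set all arguments of $\psi$ beyond position $l+1$ to zero;
- in (6), keep only the edges with an endpoint among the first $l$ positions.

This answer depends only on the query and on $U_1,\dots,U_{l+1}$. By induction, query $l+1$ depends only on $U_1,\dots,U_l$.

Call the query *good* if both of the following hold.

1. Its inner products $\langle X,U_{l'}\rangle$ and $\langle Y,U_{l'}\rangle$ have absolute value below $\nu^2/2$ for all $l'>l$.
2. For each parity, with $\phi$ from the surrogate maximizer, $|\langle Y(1-\phi),U_{l'}\rangle|<\nu^2/2$ at every endpoint $l'$ of a discarded edge of that parity.

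In each inner product, the vector paired with $U_{l'}$ has entries in $[0,2]$ and is determined by the other columns. For condition 2, this uses the disjointness of edges of equal parity. Given all other columns, the workers form $2^{D-1}$ pairs, and $U_{l'}$ assigns opposite signs within each pair, independently and uniformly. By Hoeffding's inequality, each bound fails with probability at most $2\exp(-2^D\nu^4/16)$. There are $\mathcal O(D^2)$ bounds for $D$ queries, and $D\ge T$. For small $\nu$, all these queries are good with probability at least $9/10$.

At a good query, the true and surrogate answers agree.

For $\psi$, consider the region where all coordinates beyond position $l$ have absolute value below $1/4$. There the partial derivatives beyond position $l+1$ vanish. Indeed, $\partial_{b_j}\psi$ contains the factor $\chi_{j-1}$, and $\partial_{a_j}\psi$ contains $\chi'(a_j)$. For $|x_j|<1/4$, every remaining term of $\partial_{x_j}\psi$ contains $\chi(a_j)$ or $\chi_{j+1}$.

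For (6), consider the surrogate maximizer and a discarded edge. The vector $\phi$ is orthogonal to the columns at both endpoints. By condition 2, the derivative of the smooth part along that edge has absolute value below $\nu^2$. Concavity and the term $-\nu^2\|\mu\|_1$ then show that the full and restricted problems have the same maximizers.

Treat the output as one further query. After at most $D-1$ calls, it satisfies $|x_T|<\nu/2\le1/4$ with probability at least $9/10$.

**Step 5: Conclusion.** By (7), for $L=1/2$,

$$\mathcal G=\tfrac12\big\|y-\operatorname{clip}\big(y-\nabla\Psi(y)-C_0y+w\big)\big\|^2+\tfrac1{2C_0}\|w-C_0y\|^2 .$$

Clipping is nonexpansive. So $\mathcal G\le\epsilon$ implies that $\|X-X^+\|$ and $\|Y-Y^+\|$ are at most $2(1+\sqrt{C_0})\sqrt\epsilon$. Set $\nu=200(1+\sqrt{C_0})\sqrt\epsilon$. By Step 3, no point with $x_T\le1/4$ is then $\epsilon$-stationary, whatever $w$ is. Finally,

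$$D=T(n+3)\ge c\,\epsilon^{-1}(\sigma+\sqrt\epsilon)^{-1/2},$$

and Step 4 completes the proof. ∎

### D. Proof of Theorem 3

Let $\Lambda(\alpha)=\Phi(\alpha)-\tau\langle\mathbf1,\ln\alpha\rangle$. Write $\alpha=\alpha^t$, $g=g^t$ and $\mathcal F=\mathcal F(\alpha^t,u_{\alpha^t})$. By (2) and the convexity of $R$,

$$\Phi(\beta)\le\mathcal L(\beta,u_\alpha)\le\Phi(\alpha)+\langle g,\beta-\alpha\rangle+\tfrac{\bar\kappa}2\langle\mathbf1,(\beta-\alpha)^2/\alpha\rangle .$$

Hence $\Lambda(\alpha^t)-\Lambda(\alpha^{t+1})$ is at least the average, over workers, of the decrease in the local objective of Algorithm 2.

Fix a worker $i$, and let $k$ minimize $g_{ik}$. Put

$$G_i=\sum_{k'}\alpha_{ik'}g_{ik'}-g_{ik}-2\tau M\le\Gamma .$$

If $G_i>0$, test the point $\beta_i$ that mixes $\alpha_i$ with the $k$-th vertex, giving the vertex weight $b=\alpha_{ik}G_i/\bar\kappa\le1/2$. Then

$$\sum_{k'}\ln\frac{\beta_{ik'}}{\alpha_{ik'}}\ge-2bM+\ln\Big(1+\frac b{\alpha_{ik}}\Big),\qquad \sum_{k'}\frac{(\beta_{ik'}-\alpha_{ik'})^2}{\alpha_{ik'}}\le\frac{b^2}{\alpha_{ik}} .$$

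The local decrease is therefore at least

$$bG_i-\frac{\bar\kappa b^2}{2\alpha_{ik}}+\tau\ln\Big(1+\frac{G_i}{\bar\kappa}\Big)\ge\frac{\tau G_i}{2\bar\kappa}.$$

If $G_i\le0$, the same final bound follows by testing $\beta_i=\alpha_i$.

The average of the $G_i$ is $\mathcal F-\sqrt\epsilon/2$. So whenever $\mathcal F>\sqrt\epsilon$, the potential $\Lambda$ decreases by more than $\epsilon/(16M\bar\kappa)$. Uniform weights minimize the barrier, and $\alpha^0_{ik}\ge1/(2M_i)$. Hence

$$\Lambda(\alpha^0)-\inf\Lambda\le\Delta+\tau M\ln2\le\Delta+\sqrt\epsilon,$$

and the bound on $t$ follows. ∎
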